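# A Strongly Polynomial Time Algorithm for Submodular Minimization Without a Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each element $v$ of an $n$-element set has its own nonincreasing marginal cost $m_v(T)$, and that these costs need not come from a common set function. The optimality conditions for submodular function minimization still make sense. We call a set that satisfies them *balanced*. We give a combinatorial algorithm that finds a balanced set, with a certificate, in $O(n^5\,\mathrm{EO}+n^6)$ time, where EO is the time to evaluate one marginal cost. As a consequence, the robust equilibrium of a nondegenerate two-action supermodular game can be computed in strongly polynomial time whenever it exists. In contrast, deciding whether a given set is balanced requires exponentially many evaluations, and is NP-complete for explicitly given pairwise interactions.

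## 1 Introduction

Let $V=\{1,\dots,n\}$. A *marginal system* assigns to each $v\in V$ a real function $m_v$ on the subsets of $V-v$ such that

$$m_v(X)\ge m_v(Y)\quad\text{whenever } X\subseteq Y\subseteq V-v. \tag{1}$$

A submodular function $f$ gives the example $m_v(T)=f(T+v)-f(T)$, and we then call $f$ a *potential*. Most marginal systems have no potential, since (1) imposes no relation between the effect of $u$ on $v$ and the effect of $v$ on $u$.

For a linear order $L$ of $V$, let $P_L(v)$ be the set of elements preceding $v$, and let $y_L(v)=m_v(P_L(v))$. A set $S$ is *balanced* if there is a probability distribution $\lambda$ on the orders that list $S$ first such that $x=\sum_L\lambda_Ly_L$ satisfies

$$x(v)\le 0\ \text{ for } v\in S,\qquad x(v)\ge 0\ \text{ for } v\notin S. \tag{2}$$

We call $\lambda$ a *certificate* for $S$. If there is a potential, the balanced sets are exactly its minimizers. Thus finding a balanced set includes Submodular Function Minimization (SFM). Our main result is that the potential can be dispensed with.

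**Theorem 1.** *Every marginal system has a balanced set. One such set, with a certificate using at most $n+1$ orders, can be found in $O(n^5\,\mathrm{EO}+n^6)$ time.*

A marginal system is the same thing as an $n$-player supermodular game with two actions per player. Each player is "in" or "out", and $m_v(T)$ is the extra cost to $v$ of being in when the set $T$ of other players is in. Such a game may have exponentially many pure equilibria. Finding one is easy, and the central question is which one to select.

Kajii and Morris [9] proposed selecting an equilibrium that is *robust* to small amounts of incomplete information. Ui [18] showed that a unique minimizer of a potential is robust, in the sense defined in Section 8. So SFM solves the selection problem for games with a potential. Selection without a potential was studied by Frankel, Morris, and Pauzner [6], Morris and Ui [13], and Oyama and Takahashi [15]. The two halves of (2) are weak forms of the *sequential obedience* conditions of Morris, Oyama, and Takahashi [12].

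The notion of balance is therefore not new. But it is expressed by linear programs with exponentially many columns, and we know of no earlier polynomial time algorithm for finding a balanced set or a robust equilibrium in these games.

For SFM there are two families of strongly polynomial algorithms. One uses convex optimization. It begins with Grötschel, Lovász, and Schrijver [7] and includes the algorithm of Lee, Sidford, and Wong [11]. The other builds on Cunningham [3] and modifies a convex combination of greedy vectors by local moves. It includes the algorithms of Schrijver [16] and of Iwata, Fleischer, and Fujishige [8], and the $O(n^5\,\mathrm{EO}+n^6)$ algorithm of Orlin [14]. Recently Ene and Nguyen [5] obtained the bound $\tilde O(n^2\,\mathrm{EO}+n^3)$. We do not improve the running time for SFM itself.

Theorem 1 shows that the second family reaches a problem for which the usual route to the first is closed. We prove that it takes exponentially many evaluations to decide whether the convex hull of the vectors $y_L$ meets the nonnegative orthant. The same bound holds for deciding whether a robust equilibrium exists. Nevertheless, if a nondegenerate game has one, the algorithm finds it.

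We take from Orlin [14] the distance functions, the primary and secondary functions, and the idea behind counting their changes. His algorithm relies on the potential in two places. It makes the column sums of his auxiliary matrix nonpositive, which guarantees a search direction. It also supplies the duality argument for deleting elements beyond a distance gap. We replace the first by a pivoting rule in the spirit of Chandrasekaran's method for linear complementarity [2], and we delete no elements.

The resulting algorithm needs only one sign condition. It computes an exact local equilibrium of any map with the substitutes property on a grid, in time polynomial in the dimension and the side length (Theorem 2). Such maps are discrete versions of the Z-functions of Tamir [17]. Unlike the recent work on $\ell_1$-contractions [19], we assume no Lipschitz condition.

## 2 Marginal Systems and Balanced Sets

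**Lemma 1.** *Every balanced set is a pure Nash equilibrium. If the system has a potential $f$, then a set is balanced if and only if it minimizes $f$.*

*Proof.* Let $S$ be balanced. For $v\in S$, every order of the certificate has $P_L(v)\subseteq S-v$, so $m_v(S-v)\le x(v)\le0$. For $v\notin S$ we have $P_L(v)\supseteq S$, so $m_v(S)\ge x(v)\ge0$. These are the equilibrium conditions.

Now let $f$ be a potential with $f(\emptyset)=0$. The vectors $y_L$ are the vertices of the base polyhedron $B(f)$, and Edmonds' theorem [4] states that

$$\min_T f(T)=\max\Big\{\sum_v\min\{0,x(v)\}: x\in B(f)\Big\}.$$

A certificate for $S$ gives a base $x$ with $\sum_v\min\{0,x(v)\}=x(S)=f(S)$, so $S$ is a minimizer. Conversely, if $S$ is a minimizer, an optimal base satisfies (2) and lies on the face $x(S)=f(S)$. The vertices of this face are the vectors $y_L$ for which $L$ lists $S$ first. ♦

Balance is unchanged when each $m_v$ is multiplied by its own positive constant. More generally, a balanced set can minimize a function that is neither submodular nor available to the algorithm. The hypothesis below is a form of the monotone potential condition of [13], and the argument is the easy direction of the duality used in [15].

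**Lemma 2 (Hidden Potentials).** *Let $\Phi:2^V\to\mathbb R$ have a unique minimizer $S^*$. Suppose that there are numbers $w_v>0$ with*

$$w_vm_v(T)\le\Phi(T+v)-\Phi(T)\quad\text{for } v\in S^*,\ T\subseteq S^*-v,$$
$$w_vm_v(T)\ge\Phi(T+v)-\Phi(T)\quad\text{for } v\notin S^*,\ S^*\subseteq T\subseteq V-v.$$

*Then no set other than $S^*$ is balanced.*

*Proof.* Let $S$ be balanced, and let $L$ list $S$ first. By (1) and telescoping,

$$\sum_{v\in S^*\setminus S}w_vy_L(v)\le\sum_{v\in S^*\setminus S}w_vm_v(P_L(v)\cap S^*)\le\Phi(S^*)-\Phi(S\cap S^*).$$

By (2), the left side has a nonnegative average. Hence $S\cap S^*=S^*$. In the same way,

$$\sum_{v\in S\setminus S^*}w_vy_L(v)\ge\sum_{v\in S\setminus S^*}w_vm_v(P_L(v)\cup S^*)\ge\Phi(S\cup S^*)-\Phi(S^*).$$

Here the left side has a nonpositive average, so $S\cup S^*=S^*$. ♦

## 3 Distance Functions and Equilibrium Conditions

Fix an integer $N\ge1$. A *distance function* is a map $d:V\to\{0,\dots,N\}$. We write $d(V)=\sum_vd(v)$, and $e_v$ for the $v$-th unit vector. Suppose that an oracle assigns a vector $y_d\in\mathbb R^V$ to each $d$. We say that $y$ has the *substitutes property* if

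$$y_{d+e_v}(u)\ge y_d(u)\quad\text{whenever } u\ne v \text{ and } d(v)<N. \tag{3}$$

Nothing is assumed about $y_{d+e_v}(v)-y_d(v)$.

The algorithm maintains a set $D$ of distance functions, positive weights $\lambda_d$ summing to 1, and the vector $x=\sum_{d\in D}\lambda_dy_d$. Let $D_{\min}(v)=\min\{d(v):d\in D\}$. The triple $(D,\lambda,x)$ is *valid* if, for all $v$,

$$d(v)\le D_{\min}(v)+1\quad\text{for all } d\in D, \tag{4}$$
$$x(v)<0\ \Longrightarrow\ d(v)=0\quad\text{for all } d\in D. \tag{5}$$

It is a *local equilibrium* if in addition

$$x(v)>0\ \Longrightarrow\ d(v)=N\quad\text{for all } d\in D. \tag{6}$$

One may think of $d$ as a price vector and of $y_d$ as excess demand. A local equilibrium is then a lottery over neighboring price vectors that clears every market in expectation, except where a price is at its floor or ceiling.

**Theorem 2.** *If $y$ has the substitutes property, then a local equilibrium with $|D|\le n+1$ can be found with $O(n^3N)$ evaluations of vectors $y_d$ and $O(n^5N)$ arithmetic operations and comparisons. For rational data, all numbers have size polynomial in $n$, $N$, and the size of the oracle's answers.*

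To apply this to a marginal system, let $L(d)$ order $V$ by increasing $d(v)$, with ties broken by index, and let $y_d=y_{L(d)}$. Increasing $d(v)$ can only remove $v$ from the predecessors of another element. So (1) implies (3).

**Lemma 3 (Distance Gaps).** *Let $N=n+1$, and let $y$ arise from a marginal system as above. Every local equilibrium is a certificate for a balanced set.*

*Proof.* Some $j\in\{0,\dots,n\}$ differs from all $n$ numbers $D_{\min}(v)$. Let $S=\{v:D_{\min}(v)<j\}$. For each $d\in D$, we have $d(v)\le j$ on $S$ by (4), and $d(v)\ge j+1$ outside $S$. Thus $L(d)$ lists $S$ first. Since $j<N$, (6) gives $x(v)\le0$ on $S$. Since $j+1>0$, (5) gives $x(v)\ge0$ outside $S$. ♦

A vector $y_d$ takes $n$ evaluations of marginal costs. So Theorem 1 follows from Theorem 2 and Lemma 3. Sections 4 to 7 prove Theorem 2 and use only (3).

## 4 Primary and Secondary Distance Functions

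Call $v$ *open* if $D_{\min}(v)<N$. For open $v$, define

$$h(v)=\min\{d(V):d\in D,\ d(v)=D_{\min}(v)\},$$

and let $H(v)$ be the set of functions attaining this minimum. Each open $v$ has a *primary* function $p(v)\in H(v)$, a *secondary* function $s(v)=p(v)+e_v$, and a *column*

$$a_v=y_{s(v)}-y_{p(v)}.$$

The secondary function need not belong to $D$. By (3), $a_v(u)\ge0$ for $u\ne v$.

**Lemma 4.** *Let $u$ be open, and let $d=s(u)$. Then $d(v)\ge D_{\min}(v)$ for all $v$. If $v$ is open and $d(v)=D_{\min}(v)$, then $d(V)>h(v)$. In particular, no function is both primary and secondary.*

*Proof.* The first claim holds because $d\ge p(u)$ and $p(u)\in D$. If $d(v)=D_{\min}(v)$, then $p(u)$ also takes the value $D_{\min}(v)$ at $v$. Therefore $h(v)\le p(u)(V)=d(V)-1$. ♦

The algorithm only ever adds secondary functions to $D$. Hence $D_{\min}$ never decreases. Moreover, as long as $p(v)$ remains in $D$, the numbers $D_{\min}(v)$ and $h(v)$ are unchanged and $p(v)$ remains in $H(v)$. We replace $p(v)$ only when it leaves $D$.

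The algorithm also keeps a set $Z$ of open elements whose coordinates in $x$ are held at zero. An element leaves $Z$ as soon as its column is discarded, even if its coordinate is still zero.

**Procedure Update**
**begin**
  $D:=\{d:\lambda_d>0\}$;
  **for** each $v$ whose primary function has left $D$ **do**
    $Z:=Z-v$, and discard $p(v)$, $s(v)$, and $a_v$;
    **if** $v$ is open **then** select $p(v)\in H(v)$, and compute $s(v)$ and $a_v$;
**end**

## 5 A Strongly Polynomial Algorithm

Call a member of $D$ *idle* if it is neither primary nor secondary. The procedure **Reduce** changes the weights of the idle functions so that at most $n+1$ of them remain positive, and deletes the rest. It preserves their total weight and their contribution to $x$. This is the usual constructive form of Carathéodory's theorem. It takes $O(n^3)$ operations when there are $O(n)$ idle functions.

The *auxiliary matrix* $A_Z$ is the $Z\times Z$ matrix whose $(u,v)$ entry is $a_v(u)$. We write $a_v[Z]$ for the restriction of $a_v$ to $Z$.

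**Algorithm Equilibrium**
**begin**
  $D:=\{0\}$; $\lambda_0:=1$; $x:=y_0$; $Z:=\emptyset$;
  for each $v$, let $p(v):=0$, and compute $s(v)$ and $a_v$;
  **while** some open element $v^*$ has $x(v^*)>0$ **do**
    let $\gamma(v^*):=1$, $\gamma[Z]:=-A_Z^{-1}a_{v^*}[Z]$, and $\gamma:=0$ elsewhere;
    $x':=\sum_{v\in Z+v^*}\gamma(v)a_v$;
    take the largest $\alpha$ such that $x(v^*)+\alpha x'(v^*)\ge0$
      and $\alpha\sum_{v:\,p(v)=d}\gamma(v)\le\lambda_d$ for all $d\in D$;
    for each $v\in Z+v^*$, move weight $\alpha\gamma(v)$ from $p(v)$ to $s(v)$;
    $x:=x+\alpha x'$;
    **if** $x(v^*)=0$ **then** $Z:=Z+v^*$;
    Update;
    **if** at least $2n+2$ functions are idle **then** Reduce;
  **end while**
**end**

Orlin's algorithm keeps every zero coordinate of $x$ at zero. Under (3) alone this may be impossible. Suppose that two coordinates are zero, that their columns restricted to these coordinates are $(-1,2)$ and $(2,-1)$, and that the restriction of $a_{v^*}$ is $(1,1)$. Each of these vectors has a positive sum, so no nontrivial nonnegative combination of them vanishes.

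Our algorithm therefore lets a zero coordinate become positive again. It even lets $x(v^*)$ increase, since $x'(v^*)$ may have either sign. Progress is measured only by the changes in $D$ and $Z$.

## 6 The Auxiliary Matrix and How to Choose γ

Call a square matrix *stable* if its off-diagonal entries are nonnegative, it is invertible, and its inverse is entrywise nonpositive. The empty matrix is stable. These are the negatives of the nonsingular M-matrices. The next lemma is standard [1], and we include its proof.

**Lemma 5.** *Let $A$ be stable.*

1. *Every principal submatrix of $A$ is stable.*
2. *Let $b\ge0$ be a column, $c\ge0$ a row, and $a$ a number with $\sigma=a-cA^{-1}b<0$. Then $\begin{bmatrix}A&b\\c&a\end{bmatrix}$ is stable.*

*Proof.* The vector $w=-A^{-1}\mathbf 1$ is positive, and $Aw=-\mathbf 1$. Let $B$ be a principal submatrix, and let $w'$ be the corresponding part of $w$. Since the omitted terms are nonnegative, $Bw'\le-\mathbf 1$.

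We claim that $Bz\le0$ implies $z\ge0$. Otherwise there is $t>0$ such that $z+tw'$ is nonnegative and has a zero in some coordinate $i$. Coordinate $i$ of $B(z+tw')$ is then nonnegative, because the off-diagonal entries are nonnegative. But it is also at most $-t$, a contradiction.

Applying the claim to $z$ and $-z$ shows that $Bz=0$ forces $z=0$. Applying it to the columns of $-B^{-1}$ shows that $B^{-1}\le0$. This proves the first part.

For the second part, let $g=-A^{-1}b\ge0$ and $r=-cA^{-1}\ge0$. Then

$$\begin{bmatrix}A&b\\c&a\end{bmatrix}^{-1}=\begin{bmatrix}A^{-1}+gr/\sigma& g/\sigma\\ r/\sigma&1/\sigma\end{bmatrix}\le0. \tag{7}$$

♦

Formula (7) also shows how to update $A_Z^{-1}$ in $O(n^2)$ operations when one element enters or leaves $Z$.

The reason for the pivoting rule is the following identity. If $A_Z$ is bordered by the row and column of $v^*$, then

$$\sigma=a_{v^*}(v^*)+\sum_{v\in Z}\gamma(v)a_v(v^*)=x'(v^*). \tag{8}$$

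An element enters $Z$ only when its coordinate has just decreased to zero, and in that case $\sigma<0$. Thus the step itself verifies that the enlarged matrix is stable, and no condition on column sums is needed.

## 7 Proof of Correctness and Time Bound

**Lemma 6.** *Each iteration is well defined. Whenever the condition of the while loop is tested, the following hold:*

1. *$(D,\lambda,x)$ is valid.*
2. *Every $v\in Z$ is open and has $x(v)=0$.*
3. *$A_Z$ is stable.*

*Moreover, in each iteration $v^*$ enters $Z$ or some primary function leaves $D$.*

*Proof.* The three statements hold initially. Suppose that they hold at the start of an iteration. Since $x(v^*)>0$, we have $v^*\notin Z$. Hence $a_{v^*}[Z]\ge0$, and stability gives $\gamma\ge0$. By the choice of $\gamma$ and by (3),

$$x'(u)=0\ \text{ for } u\in Z,\qquad x'(u)\ge0\ \text{ for } u\notin Z+v^*. \tag{9}$$

The step $\alpha$ is positive because $x(v^*)$ and the weights are positive. It is finite because $\gamma(v^*)=1$. The new weights are nonnegative, sum to 1, and represent the new $x$.

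One of the constraints on $\alpha$ is tight. If it is the first, then $v^*$ enters $Z$. Otherwise some primary function loses all of its weight. By Lemma 4 it receives none, so it leaves $D$.

A secondary function $s(u)$ has value $D_{\min}(u)+1$ at $u$ and agrees with a member of $D$ elsewhere. Since $D_{\min}$ does not decrease, (4) is preserved.

Suppose that $x(v)<0$ after the step. Then $v\notin Z+v^*$, and by (9) we had $x(v)<0$ before the step. So every function in $D$ vanished at $v$. The functions added are of the form $s(u)$ with $u\ne v$, and they also vanish at $v$. This proves (5).

The second statement follows from (9), together with the fact that $v$ can cease to be open only when $p(v)$ leaves $D$.

If $v^*$ enters $Z$, then $x'(v^*)<0$, and the enlarged matrix is stable by (8) and Lemma 5. Update passes to a principal submatrix, which is again stable.

Finally, Reduce changes neither $x$ nor any primary function, and it adds nothing to $D$. So it preserves all three statements. ♦

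A function becomes idle only when it is discarded as a secondary function. There are therefore at most $2n+1$ idle functions at the start of an iteration, and at most $3n+1$ after Update. Consequently $|D|\le5n+1$.

**Lemma 7.** *The total number $R$ of selections of a primary function is at most $2n^2N(5n+1)$.*

*Proof.* Fix $v$, and consider the states after initialization and after each Update while $v$ is open. A *phase* is a maximal interval in which $D_{\min}(v)$ is constant. There are at most $N$ phases. A *period* is a maximal interval within a phase in which $h(v)$ is constant.

By Lemma 4, $h(v)$ does not decrease within a phase, and $H(v)$ gains no member within a period. The primary function is replaced only when it leaves $H(v)$. Thus at most $5n+1$ primary functions are selected for $v$ in one period.

Let $\mu=\sum_uD_{\min}(u)$. By (4), $\mu\le h(v)\le\mu+n-1$. If $\mu$ increases by $\Delta$ during a phase, then that phase has at most $n+\Delta$ periods. The total increase in $\mu$ is at most $nN$. So $v$ has at most $2nN$ periods. Summing over $v$ gives the bound. ♦

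*Proof of Theorem 2.* At most $R$ iterations discard a primary function. An element leaves $Z$ only when its primary function is discarded, so there are at most $R+n$ entries into $Z$. By Lemma 6, the algorithm stops after at most $2R+n$ iterations. At that point no open element has $x(v)>0$, which is (6).

We store $y_d$ and $d(V)$ with each function $d$. A selection of a primary function needs one evaluation, that of $y_{s(v)}$. It also needs $O(n^2)$ operations, including a comparison of $s(v)$ with the stored functions. Each change of $Z$, and the remaining work of an iteration outside Reduce, takes $O(n^2)$ operations.

Functions become idle at most $R$ times, and each call of Reduce deletes at least $n+1$ idle functions. Hence all calls together take $O(Rn^2)$ operations. One last application of Carathéodory's theorem, to all of $D$, leaves at most $n+1$ functions and preserves (4)–(6). Since $R=O(n^3N)$, the operation counts follow.

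For rational data, the entries of $A_Z^{-1}$ and $\gamma$, and the dependencies used by Reduce, are quotients of determinants of order $O(n)$ formed from oracle values. Once its tight constraint is known, each pivot or elimination step multiplies the weight vector by a matrix of order $O(n)$ with entries of polynomial size. A product of polynomially many such matrices has entries of polynomial size. ♦

## 8 Robust Equilibria

We now view a marginal system as a game. An *elaboration* is an incomplete information game on a countable probability space, in which each player observes only her own type. A type is either *normal*, with the costs of the original game, or *committed*, with a strictly dominant action. In an *$\varepsilon$-elaboration*, all players are normal with probability at least $1-\varepsilon$.

A distribution $\pi$ on subsets of $V$ is a *robust equilibrium* if for every $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-elaboration has a Bayesian Nash equilibrium whose outcome distribution is within $\delta$ of $\pi$. This is robustness to canonical elaborations, as in [18]. The definition in [9] allows more elaborations, so Theorem 3 holds for it as well.

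Call $S$ *strictly balanced* if some certificate satisfies all of (2) strictly. Call the game *nondegenerate* if every balanced set is strictly balanced.

This is a generic condition. For any game, adding a common constant $t$ to all marginal costs gives a nondegenerate game for all but finitely many $t$. To see this, fix $S$. The orders of $S$ and of $V\setminus S$ can be randomized independently. So balance and strict balance of $S$ depend only on the signs of

$$\min_\lambda\max_{v\in S}x(v)\qquad\text{and}\qquad\max_\lambda\min_{v\notin S}x(v).$$

Both numbers shift by $t$, and each vanishes for at most one value of $t$.

The next lemma adapts the contagion construction of [12, 15].

**Lemma 8.** *If $S$ is strictly balanced, then for every $\varepsilon>0$ there is an $\varepsilon$-elaboration in which every equilibrium has outcome $S$ with probability 1.*

*Proof.* Draw $L$ from a strict certificate $\lambda$. Independently draw an integer $k\ge0$ with probability $\eta(1-\eta)^k$. Let $r_L(v)$ be the position of $v$ in $L$, counted from the front if $v\in S$ and from the back otherwise. Player $v$ has type $k+r_L(v)$. Her *prescribed action* is "in" if $v\in S$ and "out" otherwise. Types less than $n$ are committed to the prescribed action, and all other types are normal. Some player is committed with probability at most $n\eta$.

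Given that $v$ has type $t\ge n$, the probability of $L$ is proportional to $\lambda_L(1-\eta)^{-r_L(v)}$. This distribution does not depend on $t$, and it tends to $\lambda$ as $\eta\to0$. Choose $\eta\le\varepsilon/n$ so small that the conditional expectation of $y_L(v)$ is negative for $v\in S$ and positive for $v\notin S$.

We show by induction on $t$ that, in any equilibrium, type $t$ of each player $v$ takes the prescribed action. This is clear for $t<n$. Let $t\ge n$, and let $T$ be the set of other players who are in.

If $v\in S$, her predecessors belong to $S$ and have smaller types. Hence $T\supseteq P_L(v)$, and $m_v(T)\le y_L(v)$. Her expected extra cost is negative, so she is in.

If $v\notin S$, her successors lie outside $S$ and have smaller types. Hence $T\subseteq P_L(v)$, and $m_v(T)\ge y_L(v)$. So she is out. ♦

**Theorem 3.** *If a nondegenerate two-action supermodular game has a robust equilibrium, then that equilibrium is the pure profile returned by the algorithm of Theorem 1.*

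*Proof.* The returned set $S$ is strictly balanced. By Lemma 8, a robust equilibrium is within $\delta$ of the point mass at $S$ for every $\delta>0$. ♦

## 9 The Difficulty of Testing a Given Set

The algorithm chooses which balanced set to return. We now show that this freedom is essential.

**Theorem 4.** *Let $n\ge6$ be even. A randomized algorithm that succeeds with probability at least $2/3$ needs at least $\frac16\binom{n}{n/2}$ evaluations in the worst case for each of the following tasks:*

1. *deciding whether $\emptyset$ is balanced;*
2. *finding a balanced set of minimum cardinality;*
3. *deciding whether the game has a robust equilibrium.*

*Proof.* Let
$$m_v(T)=\frac{n-1}2-|T|-\frac1{4n}.$$
This system has the potential $f(T)=|T|(n-|T|)/2-|T|/(4n)$, whose unique minimizer is $V$. By Lemma 1, $V$ is the only balanced set. By Ui's theorem [18] that a unique optimizer of a potential is robust, the game has a robust equilibrium.

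For a partition of $V$ into halves $X$ and $Y$, define $m'_v(T)=m_v(T)+1$ if $T\in\{X,Y\}$, and $m'_v(T)=m_v(T)$ otherwise. Since $m_v$ drops by 1 with each added element, $m'$ satisfies (1).

Put a random one of the two halves first, and order each half uniformly. Each element has a uniformly distributed position, and it is first in the second half with probability $1/n$. Under $m'$ its expected marginal cost is $-1/(4n)+1/n>0$. So $\emptyset$ is strictly balanced.

Under a uniformly random order of $V$, the expected marginal cost of each element is
$$-\frac1{4n}+\frac1{n\binom{n-1}{n/2}}<0.$$
So $V$ is also strictly balanced. By Lemma 8, $m'$ has no robust equilibrium.

Each task therefore distinguishes $m$ from every $m'$. A single query detects at most one of the $\frac12\binom n{n/2}$ partitions. For a uniformly random partition, a run with $q$ queries differs on $m$ and $m'$ with probability at most $2q/\binom n{n/2}$. This probability must be at least $1/3$. ♦

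**Theorem 5.** *Deciding whether $\emptyset$ is balanced is NP-complete for systems $m_v(T)=b_v-\sum_{u\in T}a_{vu}$ given by rational numbers $b_v$ and $a_{vu}\ge0$.*

*Proof.* Membership in NP follows from Carathéodory's theorem and linear programming.

For hardness, take a digraph $(W,E)$ on $q\ge2$ vertices, without loops or parallel arcs, and an integer $k$. It is NP-complete to decide whether some order of $W$ has at most $k$ forward arcs, since this is the feedback arc set problem [10].

Let $V=W+z$ and $K=8q^3$. Let $[z\in T]$ be 1 if $z\in T$ and 0 otherwise. Define

$$m_v(T)=K/2-K[z\in T]-|\{u\in T:(u,v)\in E\}|\quad\text{for } v\in W,$$
$$m_z(T)=Kq/2+k+1/2-K|T|.$$

For each order $L$, the sum $\sum_vy_L(v)$ equals $k+1/2$ minus the number of forward arcs. So if $\emptyset$ is balanced, some order has at most $k$ forward arcs.

Conversely, suppose that an order of $W$ has $c_v$ forward arcs entering $v$, with $\sum_vc_v\le k$. Let $\delta=1/(2q^2)$. With probability $1-\delta$, use this order and put $z$ first or last with equal probabilities. With probability $\delta$, put each $v$ before $z$ independently with probability
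$$\frac12+\frac{c_v+\delta q}{K\delta}\le\frac34,$$
and complete the order arbitrarily.

Overall, $v$ precedes $z$ with probability $1/2+(c_v+\delta q)/K$. The expected number of forward arcs entering $v$ is at most $c_v+\delta q$. Hence $x(v)\ge0$ for $v\in W$. Also
$$x(z)=k+\frac12-\sum_{v\in W}(c_v+\delta q)\ge0.$$
So $\emptyset$ is balanced. ♦

We have shown that decreasing marginal costs alone suffice to find a set satisfying the optimality conditions of SFM in strongly polynomial time. We do not know whether the bound of Theorem 1 can be brought close to the best bounds for SFM, or whether Theorem 3 extends to more than two actions per player.
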